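# Where k Starts to Matter: Sub-linear Search and Conditional Lower Bounds for k-Way Resemblance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **$k$-way $c$-Close Pair** problem of Shrivastava and Li, a collection of $n$ sets is preprocessed. A query set has resemblance at least $R_0$ with some $k-1$ stored sets, and we must find $k-1$ stored sets with which it has resemblance at least $cR_0$. Minwise hashing gives query exponent $(k-1)\rho$, where $\rho=\log R_0/\log(cR_0)$. We ask when the factor $k-1$ can be removed, for fixed $R_0$ and $c$.

For $c<R_0$, equivalently $\rho<1/2$, we obtain query exponent $\rho/(1-\rho)<1$ and space exponent $1/(1-\rho)<2$ for every $k$, with preprocessing exponent $k-1$. For $c>R_0$, we prove two conditional lower bounds that allow unlimited preprocessing. Under the non-uniform Exponential Time Hypothesis, space and query time cannot both be polynomial when $k$ is part of the input. If exponentially secure local pseudorandom generators with linear stretch exist, then space or query time must be $n^{\Omega(k)}$ for every sufficiently large fixed $k$.

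## 1 Introduction and Motivation

The $k$-way resemblance of sets $S_1,\dots,S_k$ is $\frac{|S_1\cap\dots\cap S_k|}{|S_1\cup\dots\cup S_k|}$. Shrivastava and Li [21] introduced several search problems for this measure. When the query supplies $k-1$ sets and asks for one more, their query exponent is $\rho$ for every $k$.

Their *Close Pair* problem ($c$-CP) reverses the roles: the query supplies one set and asks for the other $k-1$. An example is a new user looking for a group whose members share most of her interests. For $k=3$, Theorem 3 of [21] gives query exponent $2\rho$ and space exponent $1+2\rho$. For general $k$, the same scheme gives $(k-1)\rho$ and $1+(k-1)\rho$. Once $k$ exceeds $1+1/\rho$, a query costs more than reading the collection.

**Our results** We locate the point at which this growth becomes necessary. The last column below concerns the larger of space and query time in the two lower bounds.

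| Range | Assumption | Result |
|---|---|---|
| $c<R_0$ | none | query exponent $\frac{\rho}{1-\rho}$ and space exponent $\frac1{1-\rho}$ for all $k$ (Theorem 1) |
| $c>R_0$ | non-uniform ETH | no bound polynomial in $n$, $k$ and the universe size (Theorem 2) |
| $c>R_0$ | exponentially secure local generators | $n^{\Omega(k)}$ for all large fixed $k$ (Theorem 3) |

Theorem 1 improves both exponents of [21] throughout $\rho<1/2$, already for $k=3$, at the price of slower preprocessing. For $R_0=0.9$, $c=0.5$ and $k=10$, the query exponent drops from $1.19$ to $0.15$. Theorem 3 shows that, under its assumption, the linear growth of the exponents in [21] is unavoidable for every $\rho>1/2$.

**Earlier work** Christiani and Pagh [10] and Ahle and Knudsen [2] improved on minwise hashing for pairs. Kaplan and Tenenbaum [17] allow several query points and return one stored point. These results do not concern queries that return many stored sets.

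The closest lower bounds are for problems without preprocessing. Pagh, Stausholm and Thorup [20] treat pairwise resemblance with $\rho$ near 1. Bukh, Karthik and Narayanan [9] prove an $n^{\Omega(k)}$ bound, under randomized ETH, for approximating the largest intersection of $k$ sets, but not at fixed resemblance thresholds. We know of no earlier result locating a threshold for $c$-CP.

**Organization** Section 2 recalls minwise hashing and states the assumptions. Section 3 formulates the problem. Section 4 gives the data structure, and Sections 5 and 6 prove the lower bounds.

## 2 Minwise Hashing and Hardness Assumptions

A minwise hash [8] is $h(S)=\min\pi(S)$, where $\pi$ is a random permutation of the universe. For nonempty sets,

$$\Pr[h(S_1)=\dots=h(S_k)]=\frac{|S_1\cap\dots\cap S_k|}{|S_1\cup\dots\cup S_k|}.\tag{1}$$

If P = NP, the best $k-1$ sets can be found in polynomial time, so lower bounds like ours need assumptions. Preprocessing acts as advice, so the assumptions concern circuits.

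**Assumption 1** (*Non-uniform ETH*). *3SAT on $v$ variables has no circuits of size $2^{o(v)}$.*

A Boolean map is *$d$-local* if each output bit reads at most $d$ input bits.

**Assumption 2** (*Exponentially secure local generators*). *For every integer $B\ge2$ there are $d\ge1$ and $\alpha\in(0,1]$ with the following property. For infinitely many $s$, there is a $d$-local $G:\{0,1\}^s\to\{0,1\}^{Bs}$ whose output on a random seed no circuit of size $2^{\alpha s}$ distinguishes from uniform with advantage $1/2$.*

Assumption 2 follows, by composition, from an exponentially secure local generator with any linear stretch. Applebaum [3] constructs such generators from exponentially hard, almost regular, local one-way functions.

We also use short proofs of proximity.

**Fact 1** [6, 11, 19] *Let $\mathcal L$ be a language in nondeterministic time $N\,\mathrm{polylog}\,N$, and let $\beta>0$ be constant. There is a randomized verifier that reads $O(1)$ bits of $y\in\{0,1\}^N$ and of a proof of length $N\,\mathrm{polylog}\,N$. If $y\in\mathcal L$, some proof is always accepted. If $y$ has relative distance more than $\beta$ from $\mathcal L\cap\{0,1\}^N$, every proof is accepted with probability at most $1/2$.*

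## 3 k-way Close Pair Formulation

Fix $R_0,c\in(0,1)$. Hidden constants may depend on them, and $\tilde O$ hides powers of $\log n$. Let $k\ge3$, and let $\mathcal C$ consist of $n\ge k-1$ nonempty subsets of a universe of size $D$. A *group* is a set $T$ of $k-1$ distinct members of $\mathcal C$. Write $Sim(Q,T)$ for the $k$-way resemblance of $Q$ and the members of $T$.

**Definition 1** (*$k$-way $c$-CP*). *Preprocess $\mathcal C$ so that the following holds for each fixed query $Q$. If some group has $Sim(Q,T)\ge R_0$, then with probability at least $2/3$ we report a group $T'$ with $Sim(Q,T')\ge cR_0$.*

Independent copies raise the success probability. We use the word RAM with logarithmic word length. Once its memory and coins are fixed, a query algorithm is a circuit of size polynomial in its space, its query time and $D$.

## 4 Sub-linear Algorithm for c < R₀

**Theorem 1** *Let $c<R_0$ and $\sigma=\frac{\log 1/R_0}{\log 1/c}=\frac{\rho}{1-\rho}<1$. For every $k\ge3$, $k$-way $c$-CP has a data structure with query time $\tilde O(kDn^{\sigma})$ and space $\tilde O(n^{1+\sigma}+k(n+D))$ beyond the sets themselves. Preprocessing takes time $n^{k-1}\mathrm{poly}(k,D,\log n)$.* □

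Each stored set $x$ will keep a short list of groups that represents all groups containing $x$. We insert $x$ into a hash table only if its list collides often enough under that table's hash functions.

Fix a finite pool of minwise hashes, and let $h$ be uniform in the pool. Let $E_T$ be the event that $h$ is constant on the group $T$.

**Lemma 1** *For every $x\in\mathcal C$ and $\ell\ge1$, there is a list $T_1,\dots,T_\ell$ of groups containing $x$, with repetitions allowed, such that $p_x(h)=\frac1\ell\big(1+\#\{i:h\in E_{T_i}\}\big)$ satisfies*

$$\mathbb E_h\big[\mathbf 1_{E_T}/p_x\big]\le1\quad\text{for every group }T\ni x.\tag{2}$$

*It can be found with $\mathrm{poly}(\ell)$ passes over the groups containing $x$.*

The idea comes from voting theory, with hashes as voters and groups as candidates. Inequality (2) is a discrete form of the condition behind *average fair share* [4]. The proof is the local search for proportional approval voting [5].

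**Proof:** Let $a(h)=\#\{i:h\in E_{T_i}\}$ and $\Phi=\mathbb E_h\sum_{j=1}^{a(h)}1/j$, so that $0\le\Phi\le1+\ln\ell$. If $T$ violates (2), appending it raises $\Phi$ by more than $1/\ell$. In the enlarged list, the losses from removing each single entry sum to at most 1. Some removal therefore loses at most $1/(\ell+1)$. Each exchange gains at least $1/(\ell(\ell+1))$, which bounds the number of exchanges. □

**Proof of Theorem 1:** Set

$$K=\Big\lceil\frac{\ln n}{\ln 1/c}\Big\rceil,\quad \varepsilon=\min\Big\{\frac{cR_0}{2K},\frac{R_0(R_0-c)}4\Big\},\quad \ell=\lceil1/\varepsilon\rceil,\quad \theta=\frac{R_0^K}4,\quad L=\lceil3/\theta\rceil=O(n^\sigma).$$

Draw a pool of $O(\varepsilon^{-2}k\log n)$ independent minwise hashes, and compute the lists of Lemma 1. Build $L$ tables. Each draws $h_1,\dots,h_K$ independently from the pool, and stores $x$ in bucket $(h_1(x),\dots,h_K(x))$ exactly when $\prod_ip_x(h_i)\ge\theta$.

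A query $Q$ inspects its bucket in each table. For each retrieved $x$, it evaluates $Sim(Q,T_i)$ on the list of $x$. It stops on finding a value at least $cR_0$, or after processing $110L+1$ retrievals. The stated time and space bounds follow.

By (1) and Hoeffding's inequality, with probability at least $0.99$ the pool estimates $Sim(Q,T)$ within $\varepsilon$ for all groups $T$. Fix such a pool. Let $A_x$ be the event $h(Q)=h(x)$. For $T\ni x$, the pool's estimate of $Sim(Q,T)$ is $\Pr[A_x\cap E_T]$. Call $x$ *useless* if no group on its list reaches $cR_0$. A useless $x$ satisfies

$$\mathbb E[\mathbf 1_{A_x}p_x]<cR_0+2\varepsilon.\tag{3}$$

*Useless sets are rarely retrieved.* By Markov's inequality, one table retrieves a given useless $x$ with probability at most

$$(cR_0+2\varepsilon)^K/\theta\le4e\,c^K<11/n.$$

Hence there are more than $110L$ useless retrievals with probability at most $0.1$.

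*A member of a good group is useful.* Let $Sim(Q,T)\ge R_0$ and $x\in T$. Put $A=A_x\cap E_T$, so $\Pr[A]\ge R_0-\varepsilon$. By (2) and Cauchy–Schwarz,

$$\mathbb E[\mathbf 1_{A_x}p_x]\ge\mathbb E[\mathbf 1_Ap_x]\;\mathbb E[\mathbf 1_A/p_x]\ge\Pr[A]^2\ge R_0^2-2\varepsilon\ge cR_0+2\varepsilon.$$

By (3), $x$ is not useless.

*This member is retrieved.* In one table, all $h_i$ lie in $A$ with probability at least $(R_0-\varepsilon)^K\ge2\theta$. The probability that they all lie in $A$ and $\prod_ip_x(h_i)<\theta$ is at most $\theta\,\mathbb E[\mathbf 1_A/p_x]^K\le\theta$. So each table retrieves $x$ with probability at least $\theta$, and all tables miss it with probability at most $e^{-3}$.

The total failure probability is below $1/3$. □

## 5 No Polynomial Data Structure for c > R₀ under Non-uniform ETH

**Theorem 2** *Let $c>R_0$. Suppose $k$-way $c$-CP, with $k$ part of the input, has a data structure with space and query time $\mathrm{poly}(n,k,D)$ and arbitrary preprocessing. Then satisfiability of $N$-bit 3CNF formulas has circuits of size $2^{\sqrt N\,\mathrm{polylog}\,N}$, and Assumption 1 is false.* □

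Both lower bounds pass through a problem about unions. Since $R_0^2<cR_0$, we can fix $\eta\in(0,1/4)$, for this section and the next, such that

$$R_0^{(2-2\eta)/(1+2\eta)}<cR_0.\tag{4}$$

A *cost system* has a finite ground set with nonnegative weights $w$, and $n\ge k-1$ *items* $u$. Each item covers a subset $U_u$ of weight at most $\eta$. Some ground elements are *labels*, each asserting the values of some bits of a string in $\{0,1\}^m$. Let $U_z$ be the set of labels that are true of $z$. For a set $F$ of $k-1$ items, define

$$\mathrm{cost}(z,F)=w\Big(U_z\cup\bigcup_{u\in F}U_u\Big).$$

**Lemma 2** *A data structure for $k$-way $c$-CP, used on $n$ sets with $D=O(m+k\log n)$, gives a randomized circuit with the following behavior. It accepts $z$ with probability at least $2/3$ if some $F$ has cost at most $1+\eta$. It never accepts $z$ if every $F$ has cost at least $2-\eta$. Its size is polynomial, of absolute degree, in the space, the query time, $n$, $m$ and the size of the ground set.*

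The proof plays the role of the squaring and sampling step in [20].

**Proof:** Define $\tau$ by $e^{-\tau(1+2\eta)}=R_0$. To create one coordinate of the universe, mark each ground element $g$ independently with probability $1-e^{-\tau w(g)}$. Put the coordinate in $S_u$ if $U_u$ has no marked element, and in $Q_z$ if $U_z$ has none.

Consider $Q_z$ and the sets $S_u$ for $u\in F$. The coordinate lies in their intersection with probability $e^{-\tau\,\mathrm{cost}(z,F)}$, and in their union with probability between $e^{-\tau\eta}$ and 1. The ratio exceeds $R_0$ by a constant when the cost is at most $1+\eta$. By (4), it is below $cR_0$ by a constant when the cost is at least $2-\eta$.

By Hoeffding's inequality, some choice of $O(m+k\log n)$ coordinates preserves constant margins for all pairs $(z,F)$. With a large enough hidden constant, we can add $O(\log n)$ coordinates that make the $S_u$ distinct and all sets nonempty, without crossing either threshold.

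Preprocess the sets $S_u$. The circuit computes $Q_z$, runs the query, and accepts if it verifies that the answer is a group of resemblance at least $cR_0$. □

We therefore need a cost gap of almost 2. Following the viewpoint of [14], we fix the constraints in advance and let the query carry the instance. The items come from birthday repetition [1] of a conflict graph [13]. The analysis draws on ideas from the hardness of densest subgraph [7, 18], particularly the entropy method of [7].

**Proof of Theorem 2:**

*A fixed local map.* Let Enc be a binary code with constant rate, relative distance above $2\beta$ for a constant $\beta>0$, and quasi-linear encoding time, such as a Justesen code. Apply Fact 1 to the encodings of satisfiable formulas. By Hoeffding's inequality, we can fix $N\,\mathrm{polylog}\,N$ coin sequences that estimate the acceptance probability within $1/8$ for every input $y$ and proof $\pi$. Take their number to be a multiple of $|y|$.

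Let $G(y,\pi)$ have two halves of equal length: repeated copies of $y$, and the verdicts on these coin sequences. Then $G$ is $d$-local for a constant $d$, and has $m=N\,\mathrm{polylog}\,N$ outputs. Let $z(\varphi)$ consist of repeated copies of $\mathrm{Enc}(\varphi)$ followed by ones.

If $\varphi$ is satisfiable, then $z(\varphi)$ is in the image of $G$. Conversely, put $\varepsilon=\frac12\min\{\beta,\frac14\}$, and suppose $G(y,\pi)$ is within relative distance $\varepsilon$ of $z(\varphi)$. The verifier then accepts with probability at least $5/8$. So $y$ is within $\beta$ of both $\mathrm{Enc}(\varphi)$ and the encoding of a satisfiable formula, and that formula must be $\varphi$.

*The cost system.* Let $V$ be the set of pairs $(e,a)$, where $e\in[m]$ and $a$ assigns the bits read by output $e$. Thus $|V|\le2^dm$. Two pairs *conflict* if they disagree on a bit. Each input $x$ of $G$ determines a set $V_x$ of $m$ pairs, and every conflict-free set lies in some $V_x$.

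Let $j=\lceil\sqrt m\ln m\rceil$, and fix a constant $g$ with $(1-\varepsilon)^g\le\eta/2$. The items are the conflict-free sequences in $V^{3j}$, and $k-1=m^{3j}$. There are two kinds of ground elements.

- Each tuple in $V^j$ has weight $\eta m^{-j}$. An item covers the tuples obtained by reading $j$ distinct positions in any order.
- Each tuple $((e_1,b_1),\dots,(e_g,b_g))\in([m]\times\{0,1\})^g$ is a label of weight $m^{-g}$, asserting $z_{e_i}=b_i$ for all $i$. An item covers the labels obtained by reading $g$ distinct positions in any order and replacing each $(e,a)$ by $(e,G_e(a))$.

We have $w(U_z)=1$, and each item covers weight $o(1)$. If $z=G(x)$, then $F=V_x^{3j}$ has cost at most $1+\eta$.

*Soundness.* Let $z=z(\varphi)$ for an unsatisfiable $\varphi$, and suppose some $F$ has cost below $2-\eta$. Choose a uniform member of $F$ and permute its positions uniformly, obtaining $(Z_1,\dots,Z_{3j})$. Put

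$$h_t=H(Z_{t+1}\mid Z_1,\dots,Z_t)-\ln m,\qquad M=\ln(2/\eta).$$

The sequence $h_t$ is non-increasing, by exchangeability. Since $|F|=m^{3j}$, we have $\sum_{t<3j}h_t\ge0$. Since $F$ covers at most $(2/\eta)m^j$ tuples of $V^j$, we have $\sum_{t<j}h_t\le M$. Hence $h_j\le M/j$. Moreover $0\le M+jh_j+jh_{2j}$, so $h_{2j}\ge-2M/j$. Some $t\in[j,2j-g]$ therefore satisfies

$$h_t-h_{t+1}=O(j^{-2})=o(1/m).$$

Let $\mu$ be the law of $Z_{t+1}$ given the prefix $Z_1,\dots,Z_t$. Expectations below are over this prefix. We show that $\mu$ is typically almost uniform on some $V_x$.

Let $\chi$ be the probability that two independent samples from $\mu$ conflict. The pair $(Z_{t+1},Z_{t+2})$ never conflicts, so its conditional law has divergence at least $-\ln(1-\chi)\ge\chi$ from $\mu\times\mu$. The expectation of this divergence is $h_t-h_{t+1}$. Thus $\mathbb E\chi=o(1/m)$.

Let $Y$ consist of the $v$ that conflict with some $v'$ having $\mu(v')\ge\mu(v)$. Then $\sum_{v\in Y}\mu(v)^2\le\chi$, so $\mu(Y)\le\sqrt{2^dm\chi}$. The set $V\setminus Y$ is conflict-free, and hence lies in some $V_x$, where $x$ depends on the prefix. Consequently $\xi=\mu(V\setminus V_x)$ has $\mathbb E\xi=o(1)$.

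Let $\mu'$ be $\mu$ conditioned on $V_x$, and let $\mathcal U_x$ be uniform on $V_x$. With $H_2$ denoting binary entropy,

$$H(\mu)\le\ln m+H_2(\xi)+\xi d\ln2-(1-\xi)\,\mathrm{KL}(\mu'\|\mathcal U_x).$$

But $\mathbb EH(\mu)=\ln m+h_t\ge\ln m-o(1)$. So the last term has expectation $o(1)$. By Pinsker's inequality, the expected total variation distance between $\mu$ and $\mathcal U_x$ is $o(1)$.

The conditional law of $(Z_{t+1},\dots,Z_{t+g})$ has expected divergence $\sum_{i<g}(h_t-h_{t+i})=o(1)$ from $\mu^g$. Hence its unconditional law is within $o(1)$ of a mixture of the laws $\mathcal U_x^g$. Under this mixture, $(e_1,\dots,e_g)$ is uniform on $[m]^g$, and the associated label is true of $z$ with probability at most $(1-\varepsilon)^g\le\eta/2$.

Let $\Gamma\subseteq[m]^g$ be the set of index tuples for which $F$ covers no false label. Consider the event that the index tuple is in $\Gamma$ and the label is false. Its actual probability is zero, while its probability under the mixture is at least $|\Gamma|/m^g-\eta/2$. So $|\Gamma|/m^g\le\eta/2+o(1)$. Thus $F$ covers weight at least $1-\eta/2-o(1)$ outside $U_z$. For large $N$, this contradicts the assumed cost.

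*Size.* The quantities $n$, $k$, $D$ and the size of the ground set are all at most $2^{\sqrt N\,\mathrm{polylog}\,N}$. Take the OR of $O(N)$ independent circuits from Lemma 2, and fix coins that work for all $2^N$ formulas. This gives the claimed circuits.

By sparsification [15], Assumption 1 may be restricted to formulas with $O(v)$ clauses. These have $N=O(v\log v)$, so Assumption 1 fails. □

## 6 A Linear Exponent for Fixed k from Local Generators

The instances of Section 5 have very large $k$. They leave open a bound such as $f(k)\,n^2$, which would be useful for small groups. The next theorem excludes it.

**Theorem 3** *Let $c>R_0$, and suppose Assumption 2 holds. There are $\kappa>0$ and $k_0$ such that, for every fixed $k\ge k_0$, no data structure for $k$-way $c$-CP has both space and query time at most $n^{\kappa k}\,\mathrm{poly}(D)$, whatever its preprocessing time.* □

Exhaustive search has exponent $k-1$, so this is the right order in $k$.

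As in parameterized reductions such as [12], we give $k-1$ players overlapping random parts of a hidden string. The main difficulty is that a group may consist of many similar assignments of one player. We prevent this with a short hash key shared among the players.

**Constants** Choose the following in order. None depends on $k$.

1. Let $C=4/\eta$ and $B=\lceil(8C+8)/\eta\rceil$. Take $d,\alpha$ and $G$ from Assumption 2, with $m=Bs$ outputs.
2. Let $\delta=\alpha/4$ and $\Delta=\lceil dB/\delta\rceil$.
3. Take an even integer $t>4^6/\delta$ with $t\ge32\ln(4t^4/\delta)$. Let $\gamma=\delta/(4t^4)$.
4. Take an integer $b$ with $\Pr[\mathrm{Bin}(b,1/4)<t]\le1/t$.
5. Take $q\ge22Ct^4b$ with $e^{-q/(44C\Delta)}\le\eta/4$.

There are $r=k-1\ge2q/\eta$ players. Put

$$\Lambda=q/r,\qquad \nu=\Lambda/t^4,\qquad \lambda=\nu/b.$$

In this section $r$ is fixed and $s\to\infty$.

**Distributing the seed** Let $J_\mu\subseteq[r]$ contain each player independently with probability $1-e^{-\mu}$, and let $P_\mu$ be its law. We call $\mu$ the *level*. The union of independent copies of $J_\mu$ and $J_{\mu'}$ has law $P_{\mu+\mu'}$.

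At most $\delta s$ seed bits are read by more than $\Delta$ outputs. We will try all values of these *heavy* bits. After substituting their values, we regard them as bits that no output reads.

Give each output $e$ an independent set $H_e\sim P_{\Lambda/\Delta}$. For a seed bit $v$, let $I_v$ be the union of $H_e$ over the outputs reading $v$, padded with fresh independent copies to a union of exactly $\Delta$ sets. Then $I_v\sim P_\Lambda$. Define

$$A_J=\{v:I_v=J\},\qquad X_J=\{v:I_v\supseteq J\},\qquad Z_J=\{e:H_e=J\}.$$

Each $I_v$ is independent of all but at most $d\Delta$ others. By Chebyshev's inequality, for large $s$ we can fix an outcome such that, for all $J$,

$$|A_J|\le2sP_\Lambda(J),\qquad \tfrac12mP_{\Lambda/\Delta}(J)\le|Z_J|\le2mP_{\Lambda/\Delta}(J).\tag{5}$$

For nonempty $J$, both $X_J$ and $Z_J$ then have size at most $2\Lambda s$.

A *view* is a player $i$ together with an assignment to $X_{\{i\}}$. For each $J\ni i$, it determines the seed bits in $X_J$ and the outputs in $Z_J$. For a set $F$ of views, let $n_F(J)$ count the distinct restrictions to $X_J$ among the views whose player lies in $J$. Put $W_F(\mu)=\mathbb E\,n_F(J_\mu)$.

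Suppose all views in $F$ belong to player $i$. Agreement on $X_{J_\mu\cup\{i\}}$ then defines a random partition of $F$, the *level-$\mu$ partition*. Let $N_F(\mu)$ be its expected number of classes. Enlarging $J$ shrinks $X_J$ and coarsens the partition, so $N_F$ is non-increasing.

The *type* of a list of at most $r$ views records their players and, for each $J$, which of the views with player in $J$ agree on $X_J$. The number of types depends only on $r$. Since $A_J\subseteq X_J$, a list of a given type is specified by $n_F(J)$ assignments to each $A_J$.

**Keys** For each nonempty $J$, choose independently a uniformly random function

$$g_J:\{0,1\}^{X_J}\to\{0,1\}^{\lceil\delta sP_\nu(J)\rceil}.$$

A *key* specifies one value for every $g_J$, so it has at most $\delta s+2^r$ bits. A view of player $i$ *matches* a key if it produces the specified values for all $J\ni i$. The $r$ views of any one seed match a common key.

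Call a nonempty set $F$ of at most $r$ views of one player *bad* if its views match a common key and

$$N_F(\Lambda)-1<\gamma\,(N_F(\nu)-1).\tag{6}$$

Delete every view that belongs to a bad set.

**Lemma 3** *Any fixed view is deleted with probability $o(1)$, uniformly over views.*

**Proof:** Consider lists of views of player $i$ that start with the given view, and fix a type satisfying (6). Put $\omega=\delta(1-e^{-\nu})(N_F(\nu)-1)$. This is positive and depends only on the type.

The first view is given, so the binary logarithm of the number of such lists is at most

$$\sum_{J\ni i}|A_J|(n_F(J)-1)\le2s(1-e^{-\Lambda})(N_F(\Lambda)-1)\le\omega s/2.$$

Here we used (5), (6) and $1-e^{-\Lambda}\le t^4(1-e^{-\nu})$.

For a list to match a common key, each $g_J$ with $J\ni i$ must be constant on $n_F(J)$ distinct inputs. This has probability at most $2^{-\omega s}$. A union bound over lists and types completes the proof. □

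**Lemma 4** *Let $F$ consist of at most $r$ surviving views of one player, all matching one key. Then $N_F(\lambda)\ge|F|/2$.*

**Proof:** Removing $u$ from $F$ lowers $N_F(\lambda)$ by the probability that $u$ is alone in its class. By induction, it suffices to show that every nonempty such $F$ has a member that is alone with probability at least $1/2$. Suppose $F$ has none. We show that $F$ is bad, which is impossible.

*Two given views rarely share a class.* For distinct $u,u'\in F$, let $\phi(\mu)=N_{\{u,u'\}}(\mu)-1$ be the probability that level $\mu$ separates them. Since $X_{J\cup J'}=X_J\cap X_{J'}$, we have $\phi(\mu+\mu')\le\phi(\mu)\phi(\mu')$. Also $\phi(\nu)>0$, because $J_\nu$ may be empty.

The pair is not bad, so $\gamma\phi(\nu)\le\phi(\Lambda)\le\phi(\nu)^2$. Hence $\phi(\nu)\ge\gamma$ and $\phi(\Lambda)\ge\gamma^2$. As $\Lambda/(16\nu)=t^4/16$ is an integer,

$$1-\phi(\mu)\le1-\gamma^{32/t^4}\le t^{-3}\quad\text{for all }\mu\le16\nu.\tag{7}$$

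*Classes are usually large.* Call a class *large* if it has at least $t$ members. Generate $J_\nu$ as a union of $b$ independent copies of $J_\lambda$. The level-$\nu$ class of $u$ contains its $b$ classes at level $\lambda$. Reveal these in turn. While their union has fewer than $t$ members, the next class adds a new view with probability at least $1/2-t\cdot t^{-3}\ge1/4$. By the choice of $b$, the class of $u$ at any level $\mu\ge\nu$ is large with probability at least $1-1/t$.

*Doubling the level merges many classes.* Let $\nu\le\mu\le16\nu$, and take two independent level-$\mu$ partitions. Form the bipartite graph whose nodes are their classes, with an edge between classes that intersect. The resulting level-$2\mu$ partition is coarser than both, so it has at most as many classes as this graph has components. There are three kinds of components.

- Components with at least $t$ nodes number at most $2N_F(\mu)/t$ in expectation.
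- In a smaller component with a large class, that class meets fewer than $t$ classes of the other partition. Condition on its own partition and fix $t$ of its members. By (7), two of them share a class of the other partition with probability at most $1/(2t)$. These components number at most $N_F(\mu)/t$ in expectation.
- The remaining components have no large class. Choose a representative of each class of the first partition, using that partition alone. Each such component has a representative whose class in the second partition is not large. These components number at most $N_F(\mu)/t$ in expectation.

Thus $N_F(2\mu)\le(4/t)N_F(\mu)$. Five doublings give

$$N_F(\Lambda)\le N_F(32\nu)\le(4/t)^5N_F(\nu)<\gamma N_F(\nu),$$

which implies (6). □

**Proof of Theorem 3:** We build one cost system for each key and each setting of the heavy bits. There are at most $2^{2\delta s+2^r}$ systems. The items are the surviving views that match the key. Discard any system with fewer than $r$ items.

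For each nonempty $J$, there are two kinds of ground elements.

- Each pair consisting of $J$ and an assignment to $X_J$ has weight $\frac\eta2(P_\lambda(J)+P_\Lambda(J))$.
- Each pair consisting of $J$ and a string on $Z_J$ is a label of weight $P_{\Lambda/\Delta}(J)$. It asserts that $z$ equals this string on $Z_J$.

A view of player $i$ covers the two elements it determines for each $J\ni i$. Their total weight is at most $2\Lambda\le\eta$. Both the number of items and the size of the ground set are $O(2^{2\Lambda s})$.

*Outputs of $G$ have low cost.* Fix a seed $x$. By Lemma 3, all its $r$ views survive with probability $1-o(1)$. In the system with the correct key and heavy bits, they have cost at most $1+\eta$ for $z=G(x)$.

*A low-cost set uses many players.* Suppose $|F|=r$ and $\mathrm{cost}(z,F)<2-\eta$ in some system. The first kind of element gives $W_F(\lambda)\le C$ and $W_F(\Lambda)\le C$. Let $F_i$ be the views of player $i$ in $F$. Let $\Pi$ be the $\lfloor1/\lambda\rfloor$ players with the largest $|F_i|$.

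For $i\in\Pi$, the event $J_\lambda\cap\Pi=\{i\}$ has probability at least $\lambda/(2e)$. Conditioned on it, the random set is distributed as $\{i\}\cup(J_\lambda\setminus\Pi)$. Dropping players only refines the partition of $F_i$. So Lemma 4 bounds the conditional expectation of $n_F$ below by $|F_i|/2$. These events are disjoint, and therefore

$$\sum_{i\in\Pi}|F_i|\le4eC/\lambda\le11C/\lambda\le r/2.$$

Every other player has at most $11C/(\lambda\lfloor1/\lambda\rfloor)\le22C$ views in $F$. Hence at least $r/(44C)$ players appear in $F$. By the choice of $q$, the set $J_{\Lambda/\Delta}$ contains one of them with probability at least $1-\eta/4$.

*Few strings have low cost.* Call $J$ *explained* if some view in $F$, with player in $J$, computes the restriction of $z$ to $Z_J$. If $J$ contains a player of $F$ and is not explained, then the union contains at least two labels indexed by $J$. Thus

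$$2-\eta>\mathrm{cost}(z,F)\ge2(1-\eta/4)-\Pr[J_{\Lambda/\Delta}\text{ is explained}].$$

The explained sets therefore have probability more than $\eta/2$. By (5), their disjoint blocks $Z_J$ contain at least $\eta m/4$ positions.

Counting by types and using (5), there are $O(2^{2Cs})$ sets $F$ of $r$ views with $W_F(\Lambda)\le C$, over all keys together. There are $O(1)$ ways to choose the explained sets and a view for each. Together with the heavy bits, these choices determine at least $\eta m/4$ bits of $z$. So the fraction of strings $z$ with cost below $2-\eta$ in any system is

$$O\big(2^{\delta s+2Cs-\eta Bs/4}\big)=O(2^{-s}).$$

*The distinguisher.* Suppose the data structure in the statement exists. Take the OR of the circuits of Lemma 2 over all systems. It accepts $G(x)$ with probability at least $2/3-o(1)$, and a uniform string with probability $o(1)$. Fixing all randomness gives a circuit with advantage above $1/2$.

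Here $D=O(s)$. So, for an absolute constant $c_0$, this circuit has size at most

$$2^{2\delta s}\cdot2^{2c_0\Lambda(\kappa k+1)s}\cdot\mathrm{poly}(s).$$

Take $\kappa=\alpha/(16c_0q)$ and $k_0=\lceil\max\{3,\ 1/\kappa,\ 1+2q/\eta\}\rceil$. For $k\ge k_0$,

$$2c_0\Lambda(\kappa k+1)\le\frac\alpha4\cdot\frac{k}{k-1}\le\frac{3\alpha}8.$$

The size is then at most $2^{7\alpha s/8}\,\mathrm{poly}(s)$, contradicting Assumption 2 for large $s$. □

## 7 Future Work

***The boundary***. Our theorems do not cover $c=R_0$. The query exponent of Theorem 1 tends to 1 as $c$ approaches this value from below.

***The best exponent below the threshold***. We do not prove that $\rho/(1-\rho)$ is optimal. It may be possible to combine Lemma 1 with the filters of [2, 10].

***Faster preprocessing***. Lemma 1 scans all groups. We do not know whether the exponents of Theorem 1 can be attained with the preprocessing exponent $1+(k-1)\rho$ of [21].

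## 8 Conclusions

The dependence on $k$ in the Close Pair scheme of [21] can be removed from both the space and query exponents whenever the requested resemblance $cR_0$ is below $R_0^2$. For any fixed target above $R_0^2$, non-uniform ETH excludes polynomial bounds uniform in $k$, and exponentially secure local generators force an exponent linear in $k$. Under these assumptions, $\rho=1/2$ is the exact threshold for this improvement.
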